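# A Sharp Anti-Anti-Concentration Threshold for Learning Halfspaces with Massart Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas, Kontonis, Tzamos and Zarifis showed that homogeneous halfspaces can be learned efficiently under Massart noise when every planar projection of the marginal has a density that is bounded above, and bounded below near the origin. We determine how far the lower bound on the density can be weakened. Suppose only that every central slab of width $\sigma$ has mass $\Omega(\sigma^\alpha)$. For $\alpha<2$, efficient Statistical Query algorithms have sample complexity $\epsilon^{-\alpha/(2-\alpha)}$, up to factors polynomial in the dimension $d$ and in $\log(1/\epsilon)$. At $\alpha=2$ the complexity is exponential in a power of $1/\epsilon$, and for $\alpha>2$ it is at least $d^{(1/\epsilon)^{\Omega(1)}}$. If $k$-dimensional projections have bounded density, the threshold moves to $\alpha=k$ and the exponent becomes $\alpha(k-1)/(k-\alpha)$. The lower bounds hold for every constant noise rate and for a known isotropic marginal with exponential tails.

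## 1 Introduction

### 1.1 Background and Motivation

A homogeneous halfspace is a function $h_w(x)=\mathrm{sign}(\langle w,x\rangle)$ on $\mathbb R^d$. Without noise, linear programming learns such a function under any distribution. With noisy labels, the computational cost depends on the distribution of the examples. We study this dependence in the following model.

**Definition 1.1 (Learning with Massart noise).** Let $\eta<1/2$, and let $f=h_{w^*}$ for an unknown unit vector $w^*$. An example $(x,y)\sim\mathcal D$ is generated by drawing $x\sim\mathcal D_x$ and flipping the label $f(x)$ with an unknown probability $\eta(x)\le\eta$. The learner must output a hypothesis $h$ with $\mathrm{dist}(h,f):=\Pr[h(x)\ne f(x)]\le\epsilon$.

For constant $\eta$, $\widetilde O(d/\epsilon)$ examples suffice under every marginal if running time is ignored [MN06]. Diakonikolas, Kontonis, Tzamos and Zarifis [DKTZ20] gave a polynomial-time algorithm for the marginals they call *$(U,R,t)$-bounded*. These are the isotropic distributions whose two-dimensional projections have three properties:

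- density at least $1/U$ on the disc of radius $R$ (*anti-anti-concentration*);
- density at most $U$ everywhere (*anti-concentration*);
- mass at most $\epsilon$ outside radius $t(\epsilon)$ (*concentration*).

The first property is the surprising one. It demands many examples near every hyperplane through the origin, although a shortage of examples near the decision boundary usually helps a learner. Is it needed, and if so, how much of it?

### 1.2 Our Results

We replace anti-anti-concentration by a graded condition. It allows the density to vanish along a hyperplane like the $(\alpha-1)$-th power of the distance.

**Definition 1.2 (Slab-bounded distributions).** Fix an integer $k\ge2$, reals $\alpha\ge1$ and $0<L\le1\le U$, and $t:(0,1)\to[1,\infty)$. An isotropic distribution on $\mathbb R^d$, $d\ge k$, is *$(k,\alpha)$-slab-bounded with parameters $(L,U,t)$* if:

1. $\Pr[|\langle w,x\rangle|\le\sigma]\ge L\sigma^\alpha$ for all unit $w$ and all $\sigma\in(0,1]$.
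2. Its projection onto every $k$-dimensional subspace has density at most $U$.
3. $\Pr[|\langle w,x\rangle|\ge t(\epsilon)]\le\epsilon$ for all unit $w$ and all $\epsilon\in(0,1)$.

The distributions of [DKTZ20] satisfy these conditions with $k=2$, $\alpha=1$ and $L=\min(R,1)^2/U$.

Our lower bounds are in the Statistical Query (SQ) model, where the oracle $\mathrm{VSTAT}(m)$ estimates expectations with the accuracy of $m$ samples (see Section 2). Call a class of marginals *$m$-hard* if it contains one fixed marginal under which every SQ learner using $\mathrm{VSTAT}(m)$, with success probability $2/3$, makes $2^{\Omega(d^{1/4})}$ queries.

**Theorem 1.3 (The threshold).** *Fix $k\ge2$, $\alpha\ge1$ and $\eta\in(0,1/2)$. Let $L$ be a small enough constant, let $U,C$ be large enough constants, and let $t(\epsilon)=C\ln(2/\epsilon)$. For small $\epsilon$, the class of $(k,\alpha)$-slab-bounded marginals behaves as follows.*

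*(a) If $\alpha<k$, a polynomial-time SQ algorithm learns from $\mathrm{poly}(d)\cdot\widetilde O(\epsilon^{-\alpha(k-1)/(k-\alpha)})$ samples. For $d\ge\mathrm{polylog}(1/\epsilon)$, the class is $\widetilde\Omega(\epsilon^{-\alpha(k-1)/(k-\alpha)})$-hard.*

*(b) If $\alpha=k$ and $d\ge\mathrm{poly}(1/\epsilon)$, the class is $2^{(1/\epsilon)^{\Omega(1)}}$-hard.*

*(c) If $\alpha>k$ and $d\ge\mathrm{poly}(1/\epsilon)$, the class is $d^{(1/\epsilon)^{\Omega(1)}}$-hard.*

Theorems 4.1 and 5.1 give the detailed statements. In case (a), their bounds also match in the dependence on $L$, $U$ and the scale of the tails.

Take $k=2$, which keeps the other two assumptions of [DKTZ20]. Efficient SQ learning is then possible if the density vanishes like any power less than one of the distance to a hyperplane. It becomes impossible once linear vanishing is allowed. Below this threshold the statistical cost stays at $\widetilde O(d/\epsilon)$, while the exponent of $1/\epsilon$ for efficient SQ algorithms takes every value in $[1,\infty)$.

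The same construction limits improvements within the original class. The polynomial dependence on $U$ in [DKTZ20] is statistically unnecessary, but efficient SQ algorithms cannot avoid it.

**Theorem 1.4 (Dependence on $U$).** *For every $\eta\in(0,1/2)$ there is $C$ such that the following holds. Let $U\ge C$, $\ \Lambda=\ln(U/\epsilon)$, $\ C\epsilon\Lambda^8\le1$, $\ d\ge C\Lambda^4$ and $t(\epsilon')=C\ln(2/\epsilon')$. Then the class of $(U,1,t)$-bounded marginals is $U^2/(C\epsilon\Lambda^8)$-hard.*

We have not optimized the polynomial in $d$ in (a), which is larger than the linear dependence in [DKTZ20], or the powers of $1/\epsilon$ in (b) and (c). Part (c) rules out SQ complexity $F(\epsilon)\,\mathrm{poly}(d)$ for every function $F$. We leave open whether such a bound is achievable at $\alpha=k$.

### 1.3 Technical Overview

The algorithm of [DKTZ20] improves a guess $w$ by examining a slab $|\langle w,x\rangle|\le\sigma$. Suppose that the target makes angle $\theta$ with $w$. A typical point of the slab can separate the two halfspaces only if its other coordinates have size about $\sigma/\theta$ or more. We therefore squeeze the mass required by Condition 1 into a funnel in which those coordinates are smaller. Condition 2 permits this as long as

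$$L\sigma^\alpha\lesssim U\sigma(\sigma/\theta)^{k-1}.$$

For $\alpha<k$ the inequality fails below some width. The funnel must end there, and the mass of its tip determines the sample complexity. For $\alpha=k$ the funnel can continue through $\theta^{1-k}$ dyadic scales, and for $\alpha>k$ it never has to end.

The candidate targets must still disagree with one another somewhere. To hide this disagreement, we fill the other coordinates with a centered Wishart matrix having $k+1$ degrees of freedom. Its $k$-dimensional projections have bounded densities. At the same time, in many nearly orthogonal directions its support ends at constant distance from the origin. Each target cuts a thin sliver off one of these edges. Low-degree polynomials cannot concentrate on the sliver, so Massart noise can cancel its effect on their expectations.

The algorithm runs the squeezing argument in reverse. It rescales the examples in a slab until they are spread out in every direction. Below the critical width, Condition 2 allows at most $k-2$ directions to need a large rescaling. Hence either the target is close to the span of $w$ and those directions, which can be searched exhaustively, or the rescaled examples yield a cutting plane.

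### 1.4 Related and Prior Work

**Algorithms under structured marginals.** Distribution-specific learning with Massart noise began with [ABHU15]. Fully polynomial algorithms for log-concave marginals appear in [DKTZ20, ZSA20]. Later work obtained near-optimal label complexity [ZL21] and tester-learners [GKSV23], again with two-sided bounds on planar densities. Our cutting plane rests on a form of the slab inequality used in [DKTZ20, ZSA20, ZL21]. Cutting planes were applied to Massart noise in [CKMY20]. Our rescaling is a variant of outlier removal [BFKV98, DV04] and of the Forster transform, which [DKT21] used for Massart noise.

**Lower bounds.** Without distributional assumptions, the problem is hard for SQ algorithms [CKMY20, DK22, NT22] and under cryptographic assumptions [DKMR22]. Those results do not provide marginals with bounded densities and light tails. From [Dan16, DK22] we take the idea of viewing a polynomial threshold function as a halfspace over monomials. From [DKS17] we take moment matching along a hidden direction.

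The closest distribution-specific bound is $d^{\Omega(\log(1/\epsilon))}$ under the Gaussian [DKKTZ22], which requires a biased target or $\eta=1/2$. Gaps between $1/\epsilon$ and $1/\epsilon^2$ are known for random classification noise [DDKWZ23]. We know of no earlier result that locates the threshold or the exponents in Theorem 1.3.

## 2 Preliminaries

We write $\beta=1-2\eta$, and $\|\cdot\|$ for the Euclidean or operator norm. Isotropic means mean zero and identity covariance. In Sections 3 and 4, the positive constants $c,C$ and all implied constants depend only on $k,\alpha,\eta$. In Section 5 they depend only on $k,\alpha$.

Given a query $\phi:\mathbb R^d\times\{\pm1\}\to[0,1]$ with mean $q$, the oracle $\mathrm{VSTAT}(m)$ returns any value within $\max\{1/m,\sqrt{q(1-q)/m}\}$ of $q$ [FGRVX17]. With probability $1-\delta$, one sample of size $O(m\log(2Q/\delta))$ answers $Q$ non-adaptive queries. Our lower bounds hold even if every answer has error at most $1/m$.

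**Fact 2.1 ([LV07, Section 5]).** *An isotropic log-concave real random variable $Y$ has density at least an absolute constant on $[-1/9,1/9]$, and $\Pr[|Y|\ge u]\le e^{1-u}$ for all $u\ge0$.*

**Fact 2.2 ([O'D14, Chapter 11]).** *Let $g,g'$ be $\rho$-correlated standard Gaussian vectors. If a square-integrable $F$ is orthogonal to all polynomials of degree less than $j$, then $|\mathbf E[F(g)F(g')]|\le|\rho|^j\,\mathbf E[F(g)^2]$.*

The next claim is the $k$-dimensional version of Claim 2.1 in [DKTZ20]. Its proof is in Appendix A.

**Claim 2.3.** *Under Conditions 2 and 3, if $w,w'$ are unit vectors with $\|w-w'\|\le1$, then for every $\epsilon'\in(0,1)$,*
$$\mathrm{dist}(h_w,h_{w'})\le k\epsilon'+U(2t(\epsilon'))^k\|w-w'\|.$$

## 3 Main Structural Result: A Hard Slab-Bounded Marginal

Section 3.1 introduces the Wishart vector and shows how noise hides a sliver at its edge. Section 3.2 builds the marginal, and Section 3.3 adds the labels. Throughout, $d\ge C$.

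### 3.1 Warm-up: A random vector with many edges

Let $M=k+1$ and $n=\lfloor\sqrt{d-1}\rfloor$. Identify $n^2$ of the coordinates of $\mathbb R^{d-1}$ with the Hermitian $n\times n$ matrices under the Frobenius inner product. Let $\xi_1,\dots,\xi_M\in\mathbb C^n$ have independent standard complex Gaussian entries. Define $Z\in\mathbb R^{d-1}$ to equal

$$M^{-1/2}\sum_{i=1}^M(\xi_i\xi_i^*-I)$$

on these coordinates, with independent standard Gaussians on the others.

**Lemma 3.1.** *The vector $Z$ is isotropic and its one-dimensional projections are log-concave. Its projections of dimension at most $k$ have density at most $C$.*

*Proof.* Let $v=(A,v')$, where $A$ is Hermitian with eigenvalues $a_j$. By unitary invariance, $\langle v,Z\rangle$ has the law of
$$M^{-1/2}\sum_{i,j}a_j(E_{ij}-1)+\|v'\|g,$$
where the $E_{ij}$ are exponential with mean one, $g$ is standard Gaussian, and all are independent. This variable is log-concave, with mean zero and variance $\|v\|^2$. Moreover,
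$$|\mathbf E\,e^{i\langle v,Z\rangle}|=e^{-\|v'\|^2/2}\prod_j(1+a_j^2/M)^{-M/2}\le(1+\|v\|^2/M)^{-M/2}.$$
Since $M>k$, the right side is integrable on every subspace of dimension at most $k$. Fourier inversion gives the density bound. ∎

For a real unit vector $v\in\mathbb R^n$, put $G_v=\frac1M\sum_i|v^\top\xi_i|^2$. Then
$$\langle vv^\top,Z\rangle=\sqrt M\,(G_v-1),\qquad G_v\ge0.$$
The variable $G_v$ has a Gamma density $\gamma$ that does not depend on $v$, and $cu^{M-1}\le\gamma(u)\le Cu^{M-1}$ on $[0,1]$.

**Lemma 3.2 (Hiding a sliver).** *Let $D\ge1$ be an integer and $\delta=c/D^2$, with $c$ small enough. For $\zeta\in[0,2\delta]$ there is a function $\Delta_\zeta:[0,\infty)\to[-2,2]$, jointly measurable in $\zeta$ and its argument, such that:*

1. *$1-\eta+\Delta_\zeta(u)$ lies in $[\beta,1]$ for $u\ge\zeta$, and in $[-1,-\beta]$ for $u<\zeta$.*
2. *$\int\Delta_\zeta P\gamma=0$ for every polynomial $P$ of degree less than $D$.*

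*Proof.* Let $K$ be the reproducing kernel of the polynomials of degree less than $D$ in $L^2([0,1],\gamma)$. Suppose such a polynomial $P$ has $\max_{[0,1]}|P|=1$. The Markov brothers' inequality gives $|P'|\le2D^2$ on $[0,1]$. Hence $|P|\ge1/2$ on a subinterval of length $1/(4D^2)$, and $\int_0^1P^2\gamma=\Omega(D^{-2M})$. Since $K(u,u)=\max_P P(u)^2/\int_0^1P^2\gamma$, Cauchy–Schwarz gives $|K|\le CD^{2M}$ on $[0,1]^2$. Define
$$\Delta_\zeta(u)=2(1-\eta)\,\mathbf 1\{u\le1\}\int_0^\zeta K(u,u')\gamma(u')\,du'\;-\;2(1-\eta)\,\mathbf 1\{u<\zeta\}.$$
The reproducing property gives item 2. The first term has absolute value at most $CD^{2M}\delta^M\le\eta$, which gives item 1 and $|\Delta_\zeta|\le2$. ∎

### 3.2 The marginal

The construction has parameters $D\ge1$, $H\ge1$, $U'\ge1$, $\lambda\in(0,1/4]$ and $\epsilon$. With $\delta$ from Lemma 3.2, set

$$\mu=\frac{3\epsilon}{\Pr[G_v<\delta]}=\Theta(\epsilon D^{2M}),\qquad \theta=\frac{\mu}{U'\delta H^k}=\Theta\Big(\frac{\epsilon D^{2M+2}}{U'H^k}\Big).\tag{1}$$

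We assume
$$C\epsilon H^2D^{2M+2}\le1,\tag{2}$$
so that $\mu H^2\le\delta/4$. In particular, $\mu\le1/4$ and $\theta\le\theta H\le1/4$.

The depth $J$ of the funnel is chosen as follows. If $\alpha<k$, it is the largest integer with $\lambda\theta^{\alpha-1}2^{J(k-\alpha)}\le U'$, and this integer is nonnegative. If $\alpha=k$, then $J=\lfloor\theta^{1-k}\rfloor$. If $\alpha>k$, then $J=\infty$. In all three cases,

$$\lambda\theta^{\alpha-1}\sum_{i=0}^J2^{i(k-\alpha)}\le CU'.\tag{3}$$

Let $X=r\cdot(S,aZ)\in\mathbb R^d$. Here $r$ is a uniform sign, the objects $r$, $Z$ and $(S,a)$ are independent, and $(S,a)$ is drawn from a mixture of three parts.

- **Bulk**, of weight $1-\lambda-\mu\ge1/2$. Here $a=1$ and $S$ is uniform on $[1/2,1]$.
- **Core**, of weight $\mu$. Here $a=H$ and $S=\theta H(1-\zeta)$, with $\zeta$ uniform on $[\delta,2\delta]$.
- **Funnel**, of weight $\lambda$. Here $S$ has density $\alpha s^{\alpha-1}$ on $(0,1]$, and $a=a(S)$ is given by
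$$a(s)=\begin{cases}1,& s\ge\theta,\\ 2^{-i},& 2^{-i}\theta\le s<2^{1-i}\theta,\quad 1\le i\le J,\\ 2^{-J},& s<2^{-J}\theta.\end{cases}$$

We call the last range the *tip*. It is empty when $J=\infty$.

The vector $X$ has mean zero and covariance $\Sigma=\mathrm{diag}(\mathbf E S^2,\ \mathbf E[a^2]I)$, whose eigenvalues lie in $[1/8,2]$. Our marginal is the law of the isotropic vector $x=\Sigma^{-1/2}X$.

**Lemma 3.3.** *The law of $x$ is $(k,\alpha)$-slab-bounded with parameters $(c\lambda,\,CU',\,t)$, where $t(\epsilon')=CH\ln(2/\epsilon')$.*

*Proof.* The map $\Sigma^{-1/2}$ changes each of the three parameters by at most a constant factor, so it suffices to verify Conditions 1–3 for $X$. Write a unit vector as $w=(w_1,be)$, where $b\ge0$ and $e\in\mathbb R^{d-1}$ is a unit vector. Then
$$|\langle w,X\rangle|=|w_1S+baY|,\qquad Y=\langle e,Z\rangle,$$
and Fact 2.1 applies to $Y$ by Lemma 3.1.

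*Condition 1.* We use only the funnel. Put $B(s)=\max\{\sigma,b\,a(s)\}\le1$. This function is nondecreasing and satisfies $B(s/2)\ge B(s)/2$. We claim that
$$\Pr\big[|w_1s+b\,a(s)Y|\le\sigma\big]\ge c\sigma/B(s)\qquad\text{whenever }s\le B(s)/20.\tag{4}$$
If $B(s)=\sigma$, the event contains $\{|Y|\le1/9\}$. Otherwise $B(s)=b\,a(s)$, and the values of $Y$ with $|w_1s+B(s)Y|\le\sigma/20$ form an interval of length $\sigma/(10B(s))$ inside $[-1/10,1/10]$. Fact 2.1 proves (4) in both cases.

Let $s_0$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $B(s_0)\ge40s_0$. It exists because $B\ge\sigma$, and $s_0<1$ because $B\le1$. By maximality, $\sigma\le B(s_0)\le B(2s_0)<80s_0$. Thus $20s_0\le B(s)<80s_0$ for all $s\in[s_0/2,s_0]$. The funnel gives this interval mass at least $\lambda s_0^\alpha/2$. By (4), the slab has mass $\Omega(\lambda\sigma s_0^{\alpha-1})=\Omega(\lambda\sigma^\alpha)$.

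*Condition 2.* The sign $r$ does not increase the supremum of a density, so we ignore it. Call a part of the law of $(S,a)$ a *block of height $F$* if on that part $a$ is constant, $S$ ranges over an interval of length at most $a$, and the unnormalized density of $S$ is at most $F$. We show that a block contributes $O(Fa^{1-k})$ to the density of any $k$-dimensional projection.

The subspace has an orthonormal basis $w,v_2,\dots,v_k$ in which $v_2,\dots,v_k$ have first coordinate zero. Suppose first that $|w_1|\ge1/\sqrt2$. For fixed $Z$, the coordinate along $w$ has density at most $\sqrt2F$. The other coordinates depend only on $Z$, and they have joint density $O(a^{1-k})$ by Lemma 3.1. Suppose instead that $b\ge1/\sqrt2$. Then $(0,e),v_2,\dots,v_k$ are orthonormal, so for fixed $S$ the projection has density $O(a^{-k})$. The block has mass at most $Fa$, and the same bound follows.

We now sum over blocks.

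- The bulk and the part $S\ge\theta$ of the funnel contribute $O(1)$.
- The core has height $\mu/(\theta H\delta)$ and contributes $O(U')$ by (1).
- The $i$-th dyadic part of the funnel has height $O(\lambda(2^{-i}\theta)^{\alpha-1})$ and contributes $O(\lambda\theta^{\alpha-1}2^{i(k-\alpha)})$. The tip obeys the same bound with $i=J$.

By (3), the total is $O(U')$.

*Condition 3.* Since $S\le1$ and $a\le H$, we have $|\langle w,X\rangle|\le1+H|Y|$. Apply Fact 2.1. ∎

### 3.3 Targets and labels

Choose a set $\mathcal V$ of $N=\lfloor e^{\sqrt n/4}\rfloor$ unit vectors in $\mathbb R^n$ whose pairwise inner products are at most $n^{-1/4}\le1/2$ in absolute value. Normalized random sign vectors work, by Hoeffding's inequality and a union bound. For $v\in\mathcal V$, define
$$f_v=\mathrm{sign}\big\langle(1,\theta M^{-1/2}vv^\top),X\big\rangle=r\cdot\mathrm{sign}\big(S+\theta a(G_v-1)\big),$$
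where the second equality holds almost surely. This is a homogeneous halfspace in $x$.

In the core, $f_v=r\cdot\mathrm{sign}(G_v-\zeta)$. Outside the core and the tip we have $S\ge\theta a$, and therefore $f_v=\mathrm{sign}(X_1)$. Consequently,

$$\nu:=\max_v\Pr[\text{not in the core, and }f_v\ne\mathrm{sign}(X_1)]\le\lambda(2^{-J}\theta)^\alpha.\tag{5}$$

Define $\mathcal D_v$ by specifying the mean of $y\in\{\pm1\}$ given all the variables used to generate $x$. This mean is $r\,(1-\eta+\Delta_\zeta(G_v))$ in the core and $(1-\eta)f_v$ elsewhere. By Lemma 3.2, its product with $f_v(x)$ lies in $[\beta,1]$. The same is then true of $f_v(x)\,\mathbf E[y\mid x]$, so $\mathcal D_v$ has Massart noise of rate at most $\eta$ and target $f_v$.

**Lemma 3.4 (The targets are hard to tell apart).** *If*
$$m\le\min\big\{1/(4\nu),\ n^{D/4}/6,\ e^{\sqrt n/16}\big\},$$
*then an SQ algorithm that uses $\mathrm{VSTAT}(m)$ and learns every $\mathcal D_v$ to distance $\epsilon$ with probability $2/3$ makes at least $e^{\sqrt n/8}/256$ queries.*

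*Proof.* We first show that the targets are far apart. Let $v\ne v'$. Given $(v^\top\xi_i)_i$, the variables $v'^\top\xi_i$ are independent complex Gaussians of variance at least $3/4$. So the conditional probability of $G_{v'}<2\delta$ is at most $C\delta^M\le1/2$. By symmetry,
$$\mathrm{dist}(f_v,f_{v'})\ge2\mu\Pr[G_v<\zeta\le G_{v'}]\ge\mu\Pr[G_v<\delta]=3\epsilon.$$
Hence any hypothesis is within distance $\epsilon$ of at most one target.

Let $\mathcal D_0$ have the same marginal and $\mathbf E[y\mid x]=(1-\eta)\,\mathrm{sign}(X_1)$. Write a query as $\phi_0(x)+y\phi_1(x)$, where $|\phi_1|\le1$. Put $\chi_v=r\Delta_\zeta(G_v)$, and let $\mathbf E_c$ denote expectation conditional on the core. Then
$$|\mathbf E_{\mathcal D_v}\phi-\mathbf E_{\mathcal D_0}\phi|\le2\nu+|\mathbf E_c[\phi_1\chi_v]|.\tag{6}$$

For fixed $\zeta$, the function $\Delta_\zeta(G_v)$ is a radial function of the $2M$ real Gaussian coordinates of $(v^\top\xi_i)_i$. The rotational average of a polynomial of degree less than $2D$ in these coordinates is a polynomial of degree less than $D$ in $G_v$. By Lemma 3.2, $\Delta_\zeta(G_v)$ is therefore orthogonal to all polynomials of degree less than $2D$. The Gaussian vectors for $v$ and $v'$ are $\langle v,v'\rangle$-correlated, so Fact 2.2 gives
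$$\mathbf E_c[\chi_v^2]\le4,\qquad|\mathbf E_c[\chi_v\chi_{v'}]|\le4n^{-D/2}\le\frac1{8m^2}\quad(v\ne v').$$

Let $I$ be the set of $v$ with $\mathbf E_c[\phi_1\chi_v]>1/(2m)$. By Cauchy–Schwarz,
$$\frac{|I|^2}{4m^2}\le\mathbf E_c\Big[\Big(\sum_{v\in I}\chi_v\Big)^2\Big]\le4|I|+\frac{|I|^2}{8m^2},$$
so $|I|\le32m^2$. The same holds for $-\phi_1$. By (6), the value $\mathbf E_{\mathcal D_0}\phi$ is within $1/m$ of $\mathbf E_{\mathcal D_v}\phi$ for all but $64m^2$ vectors $v$.

Let the oracle return $\mathbf E_{\mathcal D_0}\phi$ whenever this is within $1/m$ of the truth, and the exact value otherwise. Fix the random bits of an algorithm that makes $Q$ queries. For all but $64m^2Q$ vectors $v$, it receives the same answers and outputs the same hypothesis. Its success probability for uniformly random $v$ is therefore at most $(64m^2Q+1)/N$. This forces $Q\ge N/(128m^2)\ge e^{\sqrt n/8}/256$. ∎

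## 4 Main Lower Bounds: Proofs of Hardness in Theorems 1.3 and 1.4

For $\alpha<k$ and a tail scale $H\ge1$, define

$$\theta_0=\frac{\epsilon}{UH^k},\qquad\sigma_0=\Big(\frac{L\theta_0^{k-1}}U\Big)^{1/(k-\alpha)},\qquad m^*=\frac1{L\sigma_0^\alpha}.\tag{7}$$

Since $\sigma_0\le\theta_0$, we have $m^*\ge UH^k/(L\epsilon)$. For constant $L,U,H$, we have $m^*=\Theta(\epsilon^{-\alpha(k-1)/(k-\alpha)})$.

**Theorem 4.1.** *Fix $k\ge2$, $\alpha\ge1$ and $\eta\in(0,1/2)$. There are $c,C>0$ such that the following holds whenever $L,\epsilon\le c$ and $U,d\ge C$. Let $H\ge1$ and $t(\epsilon')=CH\ln(2/\epsilon')$. The class of $(k,\alpha)$-slab-bounded marginals with parameters $(L,U,t)$ is $m$-hard in each of these cases:*

*(a) $\alpha<k$, $\ d\ge C\ln^4m^*$, $\ \epsilon H^2\ln^Cm^*\le1$, and $m=m^*/\ln^Cm^*$.*

*(b) $\alpha=k$, $\ H=1$, and $m=\min\{2^{c\epsilon^{-1/(4k+8)}},\,2^{cd^{1/4}}\}$.*

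*(c) $\alpha>k$, $\ H=1$, and $m=\min\{d^{c\epsilon^{-1/(2k+4)}},\,2^{cd^{1/4}}\}$.*

*Proof.* Take $\lambda=C_1L$ and $U'=U/C_1$ for a large constant $C_1$. By Lemma 3.3, the marginal belongs to the class. It remains to choose $D$ so that (2) and the hypothesis of Lemma 3.4 hold. Recall that $2M+2=2k+4$ and $n=\Theta(\sqrt d)$. In each case, the assumptions on $d$ and $m$ give $m\le e^{\sqrt n/16}$.

(a) Let $D=\lceil\log_2(6m^*)\rceil$. Then (2) holds, and $n^{D/4}/6\ge2^D/6\ge m^*$. By (1), $\theta=O(\theta_0D^{2k+4})$. The maximality of $J$ gives
$$2^{-J}\theta\le2\big(\lambda\theta^{k-1}/U'\big)^{1/(k-\alpha)}\le\sigma_0D^{O(1)}.$$
By (5), $\nu\le D^{O(1)}/m^*\le1/(4m)$.

(b) Let $D=\lceil\epsilon^{-1/(4k+8)}\rceil$. Then (2) holds and $\theta=O(\sqrt\epsilon)$, so $J=\Omega(\epsilon^{-1/2})$. The hypothesis of Lemma 3.4 follows from $\nu\le2^{-J}$ and $n^{D/4}\ge2^D$.

(c) Let $D$ be the largest integer satisfying (2), so that $D=\Theta(\epsilon^{-1/(2k+4)})$. Here $\nu=0$ and $n^{D/4}/6\ge d^{D/10}$. ∎

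*Proof of Theorem 1.4.* Take $k=2$, $H=1$, $U'=U/C_1$ and $D=\lceil\log_2(6U^2/\epsilon)\rceil=O(\Lambda)$. Then (2) holds. Replace the funnel by a component $X\sim\mathcal N(0,I)$ of weight $\lambda=140/U$, keeping the first formula for $f_v$ and the rule for the labels.

The eigenvalues of $\Sigma$ still lie in $[1/8,2]$. After normalization, the planar projections of the Gaussian component have density at most $1/\pi$ everywhere, and at least $1/(16\pi e)>1/140$ on the unit disc. The bulk and the core obey the bounds proved in Lemma 3.3, and a union bound over two coordinates gives the planar tail bound. So the marginal is $(U,1,t)$-bounded.

On the Gaussian component, $f_v$ and $\mathrm{sign}(X_1)$ disagree with probability at most $\theta$, because their normals make an angle at most $\theta$. Hence $\nu\le\lambda\theta=O(\epsilon\Lambda^8/U^2)$. The proof of Lemma 3.4 uses the components outside the core only through $\nu$, so the lemma applies and gives the theorem. ∎

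## 5 A Matching Algorithm Below the Threshold

The next theorem completes the proof of Theorem 1.3. Running time is counted in arithmetic operations.

**Theorem 5.1.** *Let $\alpha<k$, and let $\mathcal D_x$ be $(k,\alpha)$-slab-bounded with parameters $(L,U,t)$. Define $m^*$ by (7) with $H=t(\beta\epsilon/(20k))$. There is an SQ algorithm that uses $\mathrm{VSTAT}(m)$ with*
$$m=m^*\cdot\mathrm{poly}(d,1/\beta,\log m^*),$$
*runs in time $\mathrm{poly}(d,1/\beta,m^*)$, and outputs a homogeneous halfspace within distance $\epsilon$ of the target. It can be simulated with probability $9/10$ from $m^*\cdot\mathrm{poly}(d,1/\beta,\log m^*)$ examples.*

Set $\theta=\beta\epsilon/(60U(2H)^k)$. For a slab width $\sigma\in(0,1]$, define
$$\ell=L\sigma^\alpha,\qquad a_0=\sqrt{\frac{\ell}{20d}},\qquad r_0=\frac{\ell}{8U(4\sqrt{k/\ell})^{k-1}},$$
$$T=\Big\lceil d\log_2\frac1{a_0r_0}\Big\rceil,\qquad p=\frac1{120T},\qquad\rho=\frac{6\sigma}{\beta p\theta}.$$
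We choose $\sigma$ so that
$$\ell\ge4U\sigma(2\rho)^{k-1}.\tag{8}$$
If $\sigma=\sigma_0/\Gamma$, then (8) follows from $\Gamma^{k-\alpha}\ge C(T/\beta^2)^{k-1}$, where $T=O(d\log(dm^*\Gamma))$. Since $\alpha<k$, some $\Gamma=\mathrm{poly}(d,1/\beta,\log m^*)$ suffices. With this choice, $1/\ell=m^*\Gamma^\alpha$.

Fix a unit vector $w$. Let $\mathbf E_w$ and $\Pr_w$ denote conditioning on the slab $|\langle w,x\rangle|\le\sigma$, whose mass is some $P\ge\ell$. For $|\phi|\le1$, query the indicator of the slab and its product with $(1+\phi)/2$. When $m\ell\ge4$, both answers have error at most $\sqrt{P/m}$, and their ratio determines $\mathbf E_w\phi$ within $O(1/\sqrt{m\ell})$. Thus $m=Cd^2T^2/(\beta^2\ell)$ lets us estimate every such conditional expectation within $\beta p/(2d)$.

Let $z$ be the projection of $x$ onto $w^\perp$. For an invertible linear map $A$ on $w^\perp$, put
$$W=(1+\|Az\|^2)^{-1/2},\qquad b=WAz.$$
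Note that $W\le1$ and $\|b\|\le1$.

**Algorithm 1: Cut$(w)$**

1. Set $A=a_0I$.
2. Estimate the symmetric matrix $\mathbf E_w[bb^\top]$ entrywise. If the estimate has a unit eigenvector $q$ with eigenvalue below $3p/2$, replace $A$ by $(I+qq^\top)A$ and repeat this step.
3. Let $\hat g$ be an entrywise estimate of $\mathbf E_w[yb]$, and put $g=A^{-1}\hat g$.
4. Let $F$ be the span of $w$ and the top $k-2$ right singular vectors of $A$. Return $(g,F)$.

**Lemma 5.2 (A cut or a subspace).** *Algorithm 1 makes fewer than $T$ updates. Its output satisfies $g\perp w$ and $\|g\|\le2/a_0$. Either $w^*$ is within Euclidean distance $\theta$ of $F$, or $\langle g,w^*\rangle\ge\sigma$.*

*Proof.* Let $\Phi=\mathbf E_w\ln(1+\|Az\|^2)$. By isotropy, initially $\Phi\le a_0^2d/\ell=1/20$. The matrix estimate has spectral error at most $p/2$, so each update has $\mathbf E_w\langle q,b\rangle^2\le2p$. The update multiplies $1+\|Az\|^2$ by $1+3\langle q,b\rangle^2$, and therefore raises $\Phi$ by at most $6p$. Through the first $T$ updates we thus have $\Phi\le1/10$. By Markov's inequality,
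$$\Pr{}_w[\|Az\|\le1]\ge1-\frac{1}{10\ln2}>\frac34.\tag{9}$$

*Termination.* Every unit vector $e$ satisfies $\Pr[|\langle e,x\rangle|\le r_0]\le\ell/2$. To see this, extend $e$ to $k$ orthonormal vectors. By Chebyshev's inequality, the other $k-1$ coordinates are all at most $2\sqrt{k/\ell}$ in absolute value, except with probability $\ell/4$. The resulting box has mass at most $\ell/4$ by Condition 2.

Each update doubles $\det A$, so $T$ updates would give $\|A\|\ge a_02^{T/d}\ge1/r_0$. If $e$ is the top right singular vector, then $\|Az\|\le1$ would force $|\langle e,x\rangle|\le r_0$. This event has conditional probability at most $1/2$, contradicting (9).

So the loop ends, and it ends with $\mathbf E_w[bb^\top]\succeq pI$. Updates do not increase $\|A^{-1}\|$, and $\|\hat g\|\le2$, so $\|g\|\le2/a_0$.

*Few directions are stretched.* Suppose that $k-1$ singular values of $A$ are at least $1/\rho$. Project onto the span of $w$ and the corresponding right singular vectors. The points of the slab with $\|Az\|\le1$ land in a box of volume $2\sigma(2\rho)^{k-1}$. By (9) and Condition 2, $3\ell/4\le2U\sigma(2\rho)^{k-1}$, contradicting (8). Hence all singular values after the first $k-2$ are less than $1/\rho$.

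*The cut.* Let $v$ be the projection of $w^*$ onto $w^\perp$, and let $v'=A^{-\top}v$. Suppose that $w^*$ is farther than $\theta$ from $F$. The bound on the singular values then gives $\|v'\|\ge\rho\theta$.

We have $\langle b,v'\rangle=W\langle z,v\rangle$, and $|\langle z,v\rangle-\langle w^*,x\rangle|\le\sigma$ on the slab. The Massart condition gives $\mathbf E[y\mid x]\,\langle w^*,x\rangle\ge\beta|\langle w^*,x\rangle|$. Using also $\|b\|\le1$, we obtain
$$\mathbf E_w[y\langle b,v'\rangle]\ge\beta\,\mathbf E_w|\langle b,v'\rangle|-2\sigma\ge\beta\,\frac{\mathbf E_w\langle b,v'\rangle^2}{\|v'\|}-2\sigma\ge\beta p\|v'\|-2\sigma.$$
Finally, $\|\hat g-\mathbf E_w[yb]\|\le\beta p/2$, so
$$\langle g,w^*\rangle=\langle\hat g,v'\rangle\ge\beta p\rho\theta/2-2\sigma=\sigma.\qquad∎$$

We also need a standard selection step, proved in Appendix A.

**Lemma 5.3 (Selection).** *Suppose that a finite list contains a hypothesis within distance $\beta\epsilon/10$ of $f$. Two non-adaptive queries to $\mathrm{VSTAT}(48/(\beta^2\epsilon))$ per ordered pair suffice to find a member within distance $\epsilon$ of $f$.*

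*Proof of Theorem 5.1.* Run the central-cut ellipsoid method, starting from the ball of radius $2$ about the origin. In each round, let $w$ be the normalized center, or any unit vector if the center is zero. Call Cut$(w)$ and record $F$. If $g=0$, stop. Otherwise, cut with the halfspace $\{u:\langle g,u\rangle\ge0\}$, whose boundary contains the center because $g\perp w$.

Suppose that no recorded subspace is within $\theta$ of $w^*$. By Lemma 5.2, every $g$ is then nonzero, and every cut retains the ball of radius $\sigma a_0/2$ about $w^*$. Each round multiplies the volume by at most $e^{-1/(2d+2)}$. This gives a contradiction after $O(d^2\log(1/(\sigma a_0)))$ rounds, so we stop after that many.

For each recorded subspace, list a $\theta$-net of its unit sphere, of size $O(1/\theta)^{k-1}$. Some listed vector is within $3\theta$ of $w^*$. By Claim 2.3 with $\epsilon'=\beta\epsilon/(20k)$, its halfspace is within distance $\beta\epsilon/10$ of $f$. Since $m\ge48/(\beta^2\epsilon)$, Lemma 5.3 finishes the algorithm.

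The ellipsoid phase makes $\mathrm{poly}(d,1/\beta,\log m^*)$ queries, each of which can be answered from fresh examples. The selection queries are non-adaptive and can share one sample. This gives the stated sample complexity. ∎

## A Omitted Technical Lemmas

### A.1 Proof of Claim 2.3

Write $w'=w\cos\varphi+v\sin\varphi$, where $v\perp w$ is a unit vector and $0\le\varphi\le\pi/3$. Then $\tan\varphi\le2\|w-w'\|$. Extend $w,v$ to $k$ orthonormal vectors and put $t=t(\epsilon')$. Except with probability $k\epsilon'$, all $k$ coordinates of $x$ along these vectors lie in $[-t,t]$. Inside this cube, the disagreement region has volume at most $t^2\tan\varphi\cdot(2t)^{k-2}\le(2t)^k\|w-w'\|$. Condition 2 gives the claim. ∎

### A.2 Proof of Lemma 5.3

Write $e(h)=\mathrm{dist}(h,f)$. The excess error
$$\Pr[h\ne y]-\Pr[f\ne y]=\mathbf E[(1-2\eta(x))\mathbf 1\{h\ne f\}]$$
lies between $\beta e(h)$ and $e(h)$.

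For each pair $h,h'$, query $\Pr[h\ne y=h']$ and $\Pr[h'\ne y=h]$, and let $E(h,h')$ be the first answer minus the second. Both probabilities are at most $e(h)+e(h')$. With $m=48/(\beta^2\epsilon)$, the value $E(h,h')$ therefore estimates $\Pr[h\ne y]-\Pr[h'\ne y]$ within
$$2\sqrt{\frac{e(h)+e(h')}m}+\frac2m\le\frac\beta4\big(e(h)+e(h')\big)+\frac{\beta\epsilon}8.$$

Output any $h$ with $E(h,h')\le\beta\epsilon/4$ for all $h'$. A member $h_0$ with $e(h_0)\le\beta\epsilon/10$ qualifies, since $E(h_0,h')\le\frac54e(h_0)+\beta\epsilon/8\le\beta\epsilon/4$. Conversely, every qualifying $h$ satisfies
$$\frac{\beta\epsilon}4\ge E(h,h_0)\ge\frac{3\beta}4e(h)-\frac54e(h_0)-\frac{\beta\epsilon}8,$$
which gives $e(h)\le2\epsilon/3$. ∎
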